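# Observational Equivalence of Pattern Graph Models with an Application to Likelihood-Based Graph Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

A pattern graph states an identifying restriction for non-monotone missing data. The restriction cannot be tested on its own, but once the outcome and the response odds are modeled, competing graphs can be fitted and their likelihoods compared. We determine exactly when such a comparison is informative. Under a log-linear or normal outcome model with logistic odds, two regular pattern graphs define the same observed-data model if and only if they agree at every pattern with an unsaturated odds model and the outcome model leaves unrestricted one margin, which can be read from the two graphs. Otherwise the wrong graph is excluded at almost every parameter value. Normality therefore identifies the entire graph, and when all patterns occur, so does the omission of a single log-linear interaction. For categorical data, we give confidence intervals that remain valid when the graph is chosen from the data, and we quantify how weak the identification is near missingness completely at random. The criterion shows that five graphs recently ranked by likelihood in a study of myocardial infarction are the same observed-data model.

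## 1. Introduction

When several variables can be missing in no fixed order, their joint distribution cannot be recovered without an assumption on the missingness. The regular pattern graphs of Chen [1] supply a large family of such assumptions. Each incomplete pattern is assigned a set of parent patterns. Given the variables it observes, its missing values are taken to be distributed as in the pooled parents. Three variables already allow 43,561 graphs, and the choice affects the estimates.

Without further modeling, the data cannot make this choice, because every graph is nonparametrically saturated [1]. This agrees with the general warning of Molenberghs et al. [2] that fit to the observed data does not validate a missingness model. The graph is therefore usually fixed and then varied in a sensitivity analysis, as in Dong, Wong and Chan [3]. Chen also studied when two graphs express the same identifying restriction, which is a different question from ours. Suen and Chen [4] proposed ways to choose a tree-shaped graph when a parametric model is placed on the complete cases. For graphs whose nodes are variables, Wang, Liu and Luo [5] test whether two specified missingness models are distinguishable before comparing them.

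Cho, Kim and Berg [6] combined a pattern graph with logistic odds and a parametric model for the full-data outcome. They describe the graph as partially testable, compare several graphs by likelihood, and leave inference after graph selection open. Their formulation raises a prior question: *when are two pattern graphs different models for the observed data?* For directed acyclic graphs on variables, the answer is the Markov equivalence theorem of Verma and Pearl [7], and parametric restrictions are known to break such equivalences [8]. We know of no counterpart for pattern graphs.

In this paper, we give a necessary and sufficient criterion. It covers any set of patterns, any pair of regular graphs, log-linear and normal outcomes, and any logistic regression bases that include the linear terms. The main step is to find exactly which contrasts of the outcome distribution change with the graph. This is done by factoring the polynomial that gives the inverse probability of a complete case.

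Section 2 reviews the model, and Section 3 introduces the graphical notion used in the criterion. Section 4 states the results. Section 5 applies them to the data analysis and the simulation design of [6], and Section 6 concludes. All proofs are in the appendices.

## 2. Review of the Pattern Graph Approach

### 2.1 Response and outcome models

Let $Y=(Y_1,\dots,Y_p)$. We identify a response pattern with its set $r$ of observed indices and sometimes write it as a binary string. Let $\mathcal D$ be the set of patterns that occur, let $\mathbf 1\in\mathcal D$ be the complete pattern, and put $\mathcal D^\circ=\mathcal D\setminus\{\mathbf 1\}$. A regular pattern graph $G$ assigns to each $r\in\mathcal D^\circ$ a nonempty parent set $P_r\subseteq\{s\in\mathcal D:s\supsetneq r\}$.

Attach a variable $x_r$ to each $r\in\mathcal D^\circ$. Writing $C_A=\sum_{v\in A}C_v$, define the polynomials

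$$
C_{\mathbf 1}=1,\qquad C_r=x_rC_{P_r},\qquad W=C_{\mathcal D}. \tag{1}
$$

Thus $C_r$ sums, over directed paths from $\mathbf 1$ to $r$, the product of the variables on the path. Given positive odds functions $O(y)=(O_r(y_r))_{r\in\mathcal D^\circ}$, the response probabilities are $\pi_r(y)=C_r(O(y))/W(O(y))$. We write $\pi_A=\sum_{v\in A}\pi_v$.

We consider two kinds of model for the outcome density $f$.

* **(C)** Each $Y_j$ takes at least two and finitely many real values, and $f$ is any positive probability function with $\log f\in\mathcal S$. Here $\mathcal S$ is a linear space containing $1,y_1,\dots,y_p$.
* **(N)** $Y$ is nonsingular normal with unknown mean and covariance. Here $\mathcal S$ is the space of polynomials of degree at most two.

The odds satisfy $\log O_r\in\mathcal B_r$, where $\mathcal B_r$ is a finite-dimensional space of continuous functions of $y_r$ that contains $1$ and each $y_j$, $j\in r$. The same spaces are used for every graph. A pattern is *saturated* if $\mathcal B_r$ contains every function of $y_r$. The odds models of [6] use only the intercept and linear terms.

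Let $\theta$ be the natural parameter of $f$, and let $\phi$ collect the coefficients of the log odds. "Almost every" refers to Lebesgue measure on $(\theta,\phi)$. Let $\mathcal M(G)$ be the set of observed-data laws generated under $G$. We call $G$ and $G'$ *equivalent* if $\mathcal M(G)=\mathcal M(G')$.

### 2.2 Reading one observed law through two graphs

An observed-data law $\mathbb P$ consists of the sub-densities $p_r(y_r)=\int f\pi_r\,dy_{-r}$. In case (N) we use their continuous versions. For a set $A$ of supersets of $r$, let $p_A(y_r)$ be the sum of the $y_r$-margins of $p_v$ over $v\in A$.

Suppose $(f,O)$ generates $\mathbb P$ under $G$, and let primes refer to a second graph $G'$. The unique pair generating $\mathbb P$ under $G'$ is [1]

$$
O'_r=\frac{p_r}{p_{P'_r}}=O_r\,\frac{E\{\pi_{P_r}(Y)\mid Y_r\}}{E\{\pi_{P'_r}(Y)\mid Y_r\}},\qquad f'=p_{\mathbf 1}\,W'(O'). \tag{2}
$$

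Indeed, induction down $G'$ shows that $p_{\mathbf 1}C'_r(O')$ has $y_r$-margin $p_r$ for all $r$ exactly when $O'$ is as displayed. Put

$$
L=\log(f'/f)=\log W'(O')-\log W(O).
$$

Then

$$
\mathbb P\in\mathcal M(G')\iff L\in\mathcal S\ \text{ and }\ \log O'_r\in\mathcal B_r\text{ for all }r\in\mathcal D^\circ. \tag{3}
$$

## 3. Proposed Comparison of Two Graphs

A set $H\subseteq\mathcal D$ containing $\mathbf 1$ is a **head** of $G$ if

1. the parents of members of $H$ lie in $H$, and
2. every pattern outside $H$ has either all or none of $H$ among its parents.

The sets $\{\mathbf 1\}$ and $\mathcal D$ are always heads. A head acts on the remaining patterns as a single source. Replacing it by $\mathbf 1$ gives a regular pattern graph $G/H$ on $\{\mathbf 1\}\cup(\mathcal D\setminus H)$.

A **common head** of $G$ and $G'$ is a head of both whose members have the same parents in both. Heads are nested by Proposition 1 below, so there is a largest common head $H^*$. Define

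$$
U=U(G,G')=\bigcup_{r\in\mathcal D\setminus H^*}r,
$$

the set of variables observed in some pattern outside $H^*$.

**Proposition 1.** *Let $H$ be a head of $G$.*

*(a) Every pattern outside $H$ is a proper subset of every member of $H$. The heads of $G$ are nested.*

*(b) With bars referring to $G/H$, we have $C_r=C_H\bar C_r$ for $r\notin H$, and $W=C_H\bar W$.*

*(c) If $G\ne G'$, then $U\neq\emptyset$, and the only common head of $G/H^*$ and $G'/H^*$ is $\{\mathbf 1\}$. These two quotients give the same function $L$ as $G$ and $G'$. In particular, $L$ depends only on $y_U$.*

For example, let $\mathcal D=\{111,110,101,100,000\}$ and $H=\{111,110,101\}$. Let $P_{000}=H$ and $P'_{000}=\{100\}$. If both graphs give $100$ the parent set $H$, then $H^*=H$ and $U=\{1\}$. If both give it the single parent $110$, then $H^*=\{111\}$ and $U=\{1,2,3\}$. Thus $U$ depends on the edges that the graphs share, as well as on those where they differ.

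## 4. Theoretical Properties

### 4.1 Equivalence and identification

**Theorem 1 (Equivalence criterion).** *Assume (C) or (N), and let $G\neq G'$. The following are equivalent.*

*(a) $\mathcal M(G)=\mathcal M(G')$.*

*(b) The law generated under $G$ belongs to $\mathcal M(G')$ for a set of parameters of positive measure.*

*(c) Both of the following hold:*

* *(i) $P_r=P'_r$ at every unsaturated pattern $r$;*
* *(ii) $\mathcal S$ contains every function of $y_U$.*

In the example of Section 3 with binary variables, the first pair of graphs is equivalent even under mutual independence. The second pair is equivalent only under the saturated outcome model.

The difficult implication is the necessity of (ii). It follows from a stronger statement, which says that changing the graph affects everything Proposition 1 allows it to affect.

**Theorem 2 (Contrasts that depend on the graph).** *Assume (C) or (N), and let $G\ne G'$. Let $\lambda$ be a nonzero real function with finite support on the range of $Y_U$. For almost every parameter value under $G$,*

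$$
\sum_{y_U}\lambda(y_U)\,L(y_U)\neq0 .
$$

Hence the conditional law of $Y$ given $Y_U$ is always the same under the two graphs, while any given log odds ratio among the variables in $U$ differs for almost every parameter value.

**Corollary 1 (Identification without knowing the graph).**

*(a) For almost every parameter value under $G$, the graphs whose models contain the true law are exactly those equivalent to $G$. They give pairwise different outcome distributions.*

*(b) Under (N), no two distinct graphs are equivalent.*

*(c) Under (C), if all $2^p$ patterns occur and the outcome model is unsaturated, no two distinct graphs are equivalent.*

In (b) and (c), the wrong graph is excluded even if its odds are left unrestricted. It matters that the model is placed on the outcome. If instead the complete cases are normal and the odds are linear logistic, as in Example 6 of [4], then every tree makes each $p_r$ an arbitrary linear exponential tilt of the complete-case margin. All trees then give the same observed-data model.

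### 4.2 Inference after graph selection

Assume (C) and an i.i.d. sample of size $n$. Let $\ell_n(G)$ be the supremum of the observed-data log-likelihood under $G$. Alternatively, let it be the two-step value of [6], in which $\phi$ is fixed at the separate logistic fits and the supremum is over $\theta$.

Let $I_n(G)$ be a confidence interval for $\zeta=Eh(Y)$ whose asymptotic coverage, when $G$ is true, is at least $1-\alpha$ uniformly on compact parameter sets. For $c_n\to\infty$ with $c_n/n\to0$, define

$$
\widehat{\mathcal G}=\Big\{G:\ell_n(G)\ge\max_{G'}\ell_n(G')-c_n\Big\},\qquad \widehat I=\bigcup_{G\in\widehat{\mathcal G}}I_n(G).
$$

Retaining all models that are not rejected is a familiar device; see Hansen, Lunde and Nason [9]. Theorem 1 determines its cost here.

**Theorem 3 (Selection and coverage).** *The set $\widehat I$ has asymptotic coverage at least $1-\alpha$, uniformly over graphs and compact parameter sets. For almost every parameter value under $G$, the set $\widehat{\mathcal G}$ equals the equivalence class of $G$ with probability tending to one. If that class is $\{G\}$, then $\widehat I=I_n(G)$ with probability tending to one.*

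### 4.3 Strength of identification

The exceptional set in Corollary 1 cannot be removed. When all variables are binary, any two distinct graphs share an observed-data law to which they assign different outcome distributions (Appendix C). Identification through the outcome model is also weak when the odds vary little. Related slow rates near ignorable missingness were studied by Rotnitzky et al. [10].

**Theorem 4 (Weak identification).** *Assume (C), with each $\mathcal B_r$ spanned by the intercept and linear terms. Let $G\neq G'$ satisfy (i), and suppose $\mathcal S$ contains all polynomials in $y_U$ of degree less than $k$, where $k\geq 2$. Fix $(\theta,a,b)$, and let $\mathbb P_\delta$ be the law under $G$ with $\log O_r=a_r+\delta\,b_r^\top y_r$. Let $\delta\to0$.*

*(a) There is $\mathbb Q_\delta\in\mathcal M(G')$ with $\mathrm{KL}(\mathbb P_\delta,\mathbb Q_\delta)=O(\delta^{2k})$. For almost every $(\theta,a,b)$, the two outcome distributions differ in total variation by at least a positive multiple of $|\delta|$.*

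*(b) Let $Y$ be binary, let $\mathcal D=\{111,110,101,100\}$, and take the model with no three-way interaction, so that $k=3$. For any two of the seven possible graphs and almost every $(\theta,a,b)$,*

$$
\inf_{\mathbb Q\in\mathcal M(G')}\mathrm{KL}(\mathbb P_\delta,\mathbb Q)\asymp\delta^6 .
$$

The wrong graph thus causes a bias of order $\delta$ that no test can detect when $n\delta^{2k}\to0$.

## 5. Application

### 5.1 The myocardial infarction analysis

The data analysis in [6] has three binary variables, the patterns $111,110,101,100$, and a saturated outcome model. Graphs on these patterns can differ only at $100$. The logistic regression for that pattern has one binary covariate and is therefore saturated. Both conditions of Theorem 1 hold, so the five candidate graphs define the same observed-data model and have the same maximized likelihood for every data set.

The reported log-likelihoods range from $-2362.894$ to $-2377.389$. The lowest is therefore more than 14 units below the maximum of its own model. The differences come from the fitting procedure and are not evidence for any graph.

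Here $U=\{1,2,3\}$. By Theorem 2, the interaction odds ratio of interest depends on the graph at almost every parameter value. This supports the authors' reading of the comparison as a sensitivity analysis, but removes fit as a reason for preferring the star graph.

### 5.2 The simulation design

The simulations in [6] use the same patterns with no three-way interaction. Condition (ii) now fails for every pair, so all seven graphs are distinguishable. The whole distinction rests on the three-way interaction of $f'$.

To see its size, take the odds of their Scenarios 1 and 2, generated with $P_{100}=\{110,101\}$, and let $G'$ be the star graph. By (2), $O'_{100}/O_{100}$ is a weighted average of $O_{110}+O_{101}$ over $(y_2,y_3)$. Bounding this average by its extreme values gives the following log cross-product ratios in $(y_2,y_3)$, for every $\theta$.

| | $W(O)$ | $W'(O')$ |
|---|---|---|
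| $y_1=0$ | 0.00919 | between 0.00592 and 0.00636 |
| $y_1=1$ | 0.00774 | between 0.00390 and 0.00437 |

The three-way log odds ratio of $f'$ is nonzero but smaller than $0.0011$ in absolute value. Even from $n$ fully observed units, the empirical version of this contrast has asymptotic standard error at least $8/\sqrt n$. The two are comparable only when $n$ is in the tens of millions or more.

## 6. Concluding Remarks

Whether likelihood can separate two pattern graphs is decided by the saturation of their odds models and of one margin of the outcome model. The criterion requires no fitting and can be checked before graphs are compared. When it shows equivalence, the choice must rest on subject-matter knowledge. When it does not, the data eventually decide, provided the models are correct, although the required sample may be very large.

Some questions remain. We have not described the exceptional null set, and we do not know whether the mean of a normal outcome is identified at every parameter value when the graph is unknown. Theorems 3 and 4 concern categorical data, and the exponent in Theorem 4 is proved sharp only in the setting of part (b).

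## Appendix A. Algebra of the Path Polynomial

### Proof of Proposition 1

(a) On a path from $\mathbf 1$ to $r\notin H$, the first pattern outside $H$ has a parent in $H$. It therefore has all of $H$ as parents, and it contains $r$. If two heads were not nested, there would be two patterns each properly contained in the other.

(b) This follows by induction from (1).

(c) Choose $r$ with $P_r\neq P'_r$. Then $r\notin H^*$. If $H^*$ contained all proper supersets of $r$ in $\mathcal D$, both parent sets would equal $H^*$. Hence a nonempty pattern lies outside $H^*$, and $U\ne\emptyset$.

The union of $H^*$ with a common head of the quotients is a common head of $G$ and $G'$, so the quotients have only the trivial one.

By (b), the response probabilities of $G/H^*$ are $\pi_{H^*}$ and $\pi_r$ for $r\notin H^*$. So (2) gives the same $O'_r$, $r\notin H^*$, in the quotients. For $r\in H^*\setminus\{\mathbf 1\}$ we have $O'_r=O_r$, and the factor $C_{H^*}$ cancels from $W'(O')/W(O)$. ∎

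**Lemma 1.** *If $\mathcal D^\circ\ne\emptyset$, then $G$ has a head $H\neq\{\mathbf 1\}$ for which $C_H$ is irreducible over $\mathbb R$.*

*Proof.* Let $m$ be maximal in $\mathcal D^\circ$. Write $W=FK$, where $F$ is irreducible and involves $x_m$, and both factors have constant term one. Since $W$ has degree one in each variable, the variables of $F$ and $K$ partition $\mathcal D^\circ$ into sets $A_1\ni m$ and $A_2$. If $A_2=\emptyset$, take $H=\mathcal D$. Assume otherwise.

Call a subset of $\mathcal D^\circ$ a *path* if it is the set of incomplete patterns on a directed path starting at $\mathbf 1$; the empty set is allowed. Its elements are visited in decreasing order of inclusion. Comparing coefficients in $W=FK$ gives:

$(*)$ A set is a path if and only if its intersections with $A_1$ and $A_2$ are paths.

In particular, every $a\in A_1$ and $b\in A_2$ lie on a common path and are comparable. Define

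$$
H=\{\mathbf 1\}\cup\{a\in A_1:a\supsetneq b\text{ for all }b\in A_2\}.
$$

This set contains $m$ and is closed under taking parents. Suppose $r\notin H$ has a parent $h\in H$, and let $h'\in H$. Choose paths $\Gamma,\Gamma'$ ending at $h,h'$. Both lie in $H\cap A_1$, and $\Gamma\cup\{r\}$ is a path. We show that $h'$ is a parent of $r$.

If $r\in A_2$, then $(*)$ shows that $\{r\}$ is a path, and then that $\Gamma'\cup\{r\}$ is a path. Its last edge is $h'\to r$.

If $r\in A_1$, some member of $A_2$ properly contains $r$. Take a path through that member, and let $b$ be its first element in $A_2$. Then $b\supsetneq r$, and $\{b\}$ is a path by $(*)$. Hence $\Gamma\cup\{b,r\}$ is a path, which shows that $b\to r$ is an edge. The path $\Gamma'\cup\{b\}$ therefore extends to $\Gamma'\cup\{b,r\}$. By $(*)$, $\Gamma'\cup\{r\}$ is a path, so again $h'\to r$.

Thus $H$ is a head. The polynomial $C_H$ divides $W$, involves $x_m$, and involves no variable from $A_2$. Hence $C_H=F$. ∎

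For two graphs, define

$$
\kappa_r=C_{P_r}/C_{P'_r},\qquad \Phi_r=x_r\kappa_r=C_r/C_{P'_r},
$$

where **all the polynomials $C$ are those of $G$**. The function $\kappa_r$ involves $x_s$ only if $s\supsetneq r$. Different $C_v$ have no monomial in common, so $\kappa_r$ is constant only if $P_r=P'_r$.

Fix $s\in\mathcal D^\circ$, an index $j\in s$, and positive values of all variables other than $x_s$. Write $W=W_0+W_1x_s$, where $W_0,W_1>0$. Let $R(u,w)$ be the value of $W'$ when its $r$-th argument is

$$
\Phi_r|_{x_s=u}\ \text{ if }j\in r,\qquad \Phi_r|_{x_s=w}\ \text{ if }j\notin r .
$$

**Lemma 2.** *We have $R(u,w)=\alpha(w)+\gamma(w)u$, where $\alpha$ and $\gamma$ are rational. For all $w>0$,*

$$
\alpha(w)\ge1,\qquad \gamma(w)\ge C_{P_s}>0,\qquad \alpha(w)+\gamma(w)w=W_0+W_1w. \tag{4}
$$

*If $\gamma(x_s)=W_1$ at every positive $x$, then $\kappa_r$ is free of $x_s$ for every $r$ with $j\notin r$.*

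*Proof.* Let $C'_r(u,w)$ be the path sums of $G'$ at these arguments. If $j\in r$, all ancestors of $r$ contain $j$, and induction gives $C'_r=C_r|_{x_s=u}$. If $j\notin r$, then $C'_r=\Phi_r|_{x_s=w}\,C'_{P'_r}$. So for $w>0$, every $C'_r$ is affine in $u$ with nonnegative coefficients, and it equals $C_r|_{x_s=w}$ when $u=w$. Summing, and keeping the terms $r=\mathbf 1$ and $r=s$ for the inequalities, gives (4).

Let $\varepsilon_r$ be $\partial_u\log C'_r$ at $u=w=x_s$, minus $\partial_{x_s}\log C_r$. It vanishes if $j\in r$. Otherwise the factors $\Phi_r$ and $x_r$ drop out of the derivatives, so $\varepsilon_r$ involves only variables of proper supersets of $r$. The hypothesis says that $\sum_rC_r\varepsilon_r\equiv0$.

Suppose $r$ is minimal under inclusion with $\varepsilon_r\not\equiv0$. Then $x_r$ occurs only in the term $x_rC_{P_r}\varepsilon_r$, which contradicts the identity. So all $\varepsilon_r$ vanish. For $j\notin r$, this gives

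$$
0=\varepsilon_r=\partial_{x_s}\log C_{P'_r}-\partial_{x_s}\log C_{P_r}=-\partial_{x_s}\log\kappa_r. \qquad\blacksquare
$$

## Appendix B. Proofs of Theorems 1 and 2

We use repeatedly that a real-analytic function on a connected open set is either identically zero or nonzero almost everywhere.

### Proof of Theorem 2

By Proposition 1(c), we may assume that $H^*=\{\mathbf 1\}$. Then $U$ is the union of all incomplete patterns, and coordinates outside $U$ play no role.

Let $F=C_H$ be given by Lemma 1, and put $H^\circ=H\setminus\{\mathbf 1\}$. By Proposition 1(a), every $j\in U$ belongs to some $s\in H^\circ$. Fix $y^*$ with $\lambda(y^*)\ne0$, and write

$$
O_r(y_r)=x_re^{b_r(y_r)},\qquad x_r=e^{a_r},\qquad b_r\in\mathcal B_r,\quad b_r(y_r^*)=0.
$$

**Step 1: reduction to rational functions.** For fixed $b$, the sum $\sum_y\lambda(y)L(y)$ is analytic in $(\theta,a)$. This is clear under (C). Under (N), each conditional expectation in (2) is a ratio of Laplace transforms in $\theta$. A path has at most $p$ incomplete patterns, so $\pi_A$ extends holomorphically to $\max_v|\operatorname{Im}a_v|<1/p$, with modulus at most $1/\cos1$. Analyticity follows by dominated convergence.

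By Fubini's theorem, it suffices to show that, for almost every $b$, the sum is not identically zero in $(\theta,a)$.

There is a point $y^0$, differing from $y^*$ in every coordinate, whose point mass is a weak limit of product laws in the outcome model. Under (C), take each $y_j^0$ to be a smallest or largest value of $Y_j$, and send the linear coefficients to infinity. Under (N), use $N(y^0,\sigma^2I)$ with $\sigma\to0$.

Write $y^{[r]}=(y_r,y^0_{-r})$. The response probabilities are bounded and continuous, so along this sequence (2) gives $O'_r(y_r)\to O_r(y_r)\kappa_r(O(y^{[r]}))$. Hence $W'(O'(y))$ converges to

$$
V_y(x;b)=W'\Big(\big(O_r(y_r)\,\kappa_r(O(y^{[r]}))\big)_{r\in\mathcal D^\circ}\Big).
$$

It is enough to prove that, for almost every $b$,

$$
\sum_y\lambda(y)\log\frac{V_y(x;b)}{W(O(y))}\not\equiv0\quad\text{as a function of positive }x. \tag{5}
$$

Write $\kappa_r=n_r/d_r$ in lowest terms. Then $V_y=N_y/D_y$, where $D_y=\prod_rd_r(O(y^{[r]}))$. Both $N_y$ and $D_y$ are polynomials in $x$ of bounded degree, with coefficients analytic in $b$.

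We claim that, for almost every $b$ and every $y$ in the support of $\lambda$,

* $F$ divides neither $N_y$ nor $D_y$, and
* $F$ does not divide $W(O(y))$ unless $y=y^*$.

Since $W(O(y^*))=W(x)$ contains $F$ exactly once, the claim implies (5). To see this, factor all the polynomials into irreducibles and differentiate the left side of (5) in $x_s$, for some $s\in H^\circ$. The result is $-\lambda(y^*)\,\partial_{x_s}F/F$ plus a rational function whose denominator is prime to $F$. It is therefore nonzero.

Divisibility by $F$ is a linear condition on the coefficients of a polynomial of bounded degree. So it suffices to find, for each polynomial in the claim, one $b$ at which $F$ does not divide it.

**Step 2: the polynomials $D_y$ and $W(O(y))$.** Suppose $F$ divides $C_{P'_r}$. Then $r\notin H$, because $C_{P'_r}$ is free of $x_r$. By Proposition 1(b) and the definition of a head, $F$ also divides $C_{P_r}$. As $F^2$ cannot divide $C_{P'_r}$, the factor cancels in $\kappa_r$. Thus $F$ does not divide $d=\prod_rd_r$, which is $D_y$ at $b=0$.

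For $s\in H^\circ$ and $j\in s$, consider the *single slope*

$$
b_s(z)=\beta(z_j-y_j^*),\qquad b_v=0\quad(v\neq s).
$$

Fix positive values of the variables other than $x_s$. Since $W/F$ is positive and free of $x_s$, the polynomial $F$ vanishes at

$$
x_s=\xi=-W_0/W_1<0.
$$

If $y\neq y^*$, choose $j$ with $y_j\ne y_j^*$ and $s\in H^\circ$ containing $j$. At $x_s=\xi$,

$$
W(O(y))=W_0\{1-e^{\beta(y_j-y_j^*)}\},
$$

which is nonzero for $\beta\neq0$. So $F$ does not divide $W(O(y))$.

**Step 3: the polynomial $N_y$.** Suppose, for a contradiction, that $F$ divides $N_y$ for all $b$. Take any $s\in H^\circ$ and $j\in s$, and use the corresponding single slope.

The polynomial $F$ is irreducible, has degree one in $x_s$, and does not divide $d$. Therefore $d\neq0$ at $x_s=\xi$ for almost all positive values of the other variables. Fix such values. For small $\beta$, we have $D_y\ne0$ and hence $V_y=0$ at $x_s=\xi$. By the definition of $R$, this says that

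$$
R\big(\xi e^{\beta(y_j-y_j^*)},\ \xi e^{\beta(y_j^0-y_j^*)}\big)=0.
$$

Put $\tau=(y_j-y_j^*)/(y_j^0-y_j^*)$. Lemma 2 gives

$$
\alpha(w)+\gamma(w)\,\xi\,(w/\xi)^\tau=0\qquad\text{for $w$ near $\xi$}.
$$

Since $\alpha$ and $\gamma$ are rational and $\gamma\not\equiv0$, the exponent $\tau$ is an integer, and

$$
\alpha(w)/\gamma(w)=-\xi\,(w/\xi)^\tau
$$

is an identity of rational functions. For $w>0$, (4) gives

$$
0<\alpha(w)/\gamma(w)\le(W_0+W_1w)/C_{P_s}.
$$

Positivity forces $\tau$ to be even. Letting $w\to0$ and $w\to\infty$ forces $0\le\tau\le1$. Thus $\tau=0$ and $\alpha=(W_0/W_1)\gamma$. The last identity in (4) now gives $\gamma\equiv W_1$. By continuity, this holds for all positive values of the other variables.

Lemma 2 shows that $\kappa_r$ is free of $x_s$ whenever $j\notin r$. If $s\supsetneq r$, we may choose $j\in s\setminus r$. We conclude that *no $\kappa_r$ involves any variable from $H^\circ$.*

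**Step 4: $H$ is a common head.** If $r\in H^\circ$, all its supersets in $\mathcal D$ lie in $H$, by Proposition 1(a). So $\kappa_r$ is constant, and $P_r=P'_r$.

If $r\notin H$, Proposition 1(b) gives

$$
C_{P_r}=Fg,\qquad C_{P'_r}=C_{P'_r\cap H}+Fg',
$$

where $g\neq0$ and $g'$ involve only variables outside $H$. Since $1/\kappa_r$ is free of the variables in $H^\circ$, the ratio $C_{P'_r\cap H}/C_H$ is constant. Hence $P'_r\cap H$ is empty or equals $H$.

So $H\ne\{\mathbf 1\}$ is a common head, contrary to our reduction. This proves the claim and the theorem. ∎

### Proof of Theorem 1

Clearly (a) implies (b).

Assume (c). Where the parents agree, $O'_r=O_r$. Where they differ, the pattern is saturated. Also $L\in\mathcal S$, by (ii) and Proposition 1(c). Thus (3) gives $\mathcal M(G)\subseteq\mathcal M(G')$, and (a) follows by symmetry.

It remains to show that (b) implies (c). Suppose first that (ii) fails. There is then a finitely supported linear functional that annihilates $\mathcal S$ but not every function of $y_U$. Under (C) this is linear algebra. Under (N), take a third difference in a coordinate belonging to $U$. Its $y_U$-margin $\lambda$ is nonzero. Theorem 2 gives $L\notin\mathcal S$ almost everywhere, so (b) fails. Since (ii) always fails under (N), that case is finished.

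Now assume (C), and suppose $P_r\ne P'_r$ at an unsaturated pattern. By analyticity, it suffices to find one parameter value with $\log O'_r\notin\mathcal B_r$.

Choose $s\supsetneq r$ and positive constant values for all the other odds so that $\kappa_r$ is a nonconstant function of $x_s$. It is a ratio of affine functions with nonnegative coefficients. Choose $j\in s\setminus r$, let $f$ be uniform, and set

$$
O_s=e^{t+y_j},\qquad t=a+b^\top y_r.
$$

The path sums are affine in $x_s$, so (2) gives

$$
O'_r=x_r\kappa_r(\bar u(t)),\qquad 
\bar u(t)=\frac{E\{u/(W_0+W_1u)\}}{E\{1/(W_0+W_1u)\}},\qquad u=e^{t+Y_j}. \tag{6}
$$

The ratio $\bar u(t)/e^t$ tends to $Ee^{Y_j}$ as $t\to-\infty$, and to $1/Ee^{-Y_j}$ as $t\to\infty$. These limits differ by Jensen's inequality.

The continuous function $\psi(t)=\log\kappa_r(\bar u(t))$ is nonconstant and grows at most linearly. If it were a polynomial, it would be affine and unbounded in both directions. This forces $\kappa_r(u)$ to be proportional to $u$ or $1/u$. Then $\log\bar u(t)-t$ would be affine and bounded, hence constant, contradicting the two limits.

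So $\psi$ is not a polynomial. For any continuous non-polynomial $\psi$, the functions $z\mapsto\psi(a+b^\top z)$ span a dense subspace of the continuous functions on each compact set (Leshno et al. [11]; Pinkus [12, Theorem 3.1]). They therefore span all functions on the finite range of $Y_r$. One of them lies outside $\mathcal B_r$, so (b) fails. ∎

### Proof of Corollary 1

There are finitely many graphs, so the first assertion of (a) follows from Theorem 1. Under (C), formula (2) is a smooth bijection with smooth inverse between the parameter spaces of equivalent graphs, and it preserves null sets. Applying Theorem 2 to each pair in the class gives the second assertion. Under (N), classes are singletons because $U\ne\emptyset$, which also proves (b).

For (c), suppose distinct graphs have $H^*\neq\{\mathbf 1\}$. By Proposition 1(a), $H^*$ contains every pattern of size $p-1$. Only the empty pattern can then lie outside it, contradicting $U\neq\emptyset$. Hence $H^*=\{\mathbf 1\}$ and $U=\{1,\dots,p\}$, so (ii) fails. ∎

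## Appendix C. Proofs of Theorems 3 and 4

### Proof of Theorem 3

Let $\widehat{\mathbb P}$ be the empirical observed-data law, and let $\ell_n^{\rm sat}$ be the unrestricted maximum of the log-likelihood. Then $\ell_n(G')\le\ell_n^{\rm sat}$ for every $G'$.

Suppose $\mathbb P\in\mathcal M(G')$, with parameter $(\theta',\phi')$. Each logistic fit has a nonsingular information matrix, so it is a smooth function of $\widehat{\mathbb P}$ near $\mathbb P$. Thus $\hat\phi-\phi'=O_p(n^{-1/2})$. For either definition of $\ell_n$,

$$
\ell_n^{\rm sat}-\ell_n(G')\le n\,\mathrm{KL}\big(\widehat{\mathbb P},\mathbb P_{G',\theta',\hat\phi}\big)=O_p(1).
$$

The bound is uniform on compact parameter sets, where the cell probabilities are bounded away from zero and the information matrices are uniformly nonsingular. The true graph is therefore retained with probability tending to one uniformly, which proves coverage.

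By (2) and (3), $\mathcal M(G')$ is closed in the open simplex of observed-data laws. If $\mathbb P\notin\mathcal M(G')$, it has positive distance from that model. Pinsker's inequality then gives $\ell_n^{\rm sat}-\ell_n(G')\ge cn$ with probability tending to one, for some $c>0$. Corollary 1(a) completes the proof. ∎

### Proof of Theorem 4

(a) By (i), $\log O'_r\in\mathcal B_r$ for every $r$. These log odds are analytic in $\delta$ and constant in $y$ at $\delta=0$. Hence

$$
\log O'_r=a'_r(\delta)+\delta\,b'_r(\delta)^\top y_r
$$

with analytic coefficients. Substituting into the quotient polynomials gives $L=\Psi(\delta,\delta y_U)$, where $\Psi$ is analytic near the origin.

Taylor expansion in the second argument gives $L=g_\delta+O(|\delta|^k)$, with $g_\delta\in\mathcal S$. The distribution $f''\propto fe^{g_\delta}$ lies in the outcome model and satisfies $f''/f'=1+O(|\delta|^k)$. Let $\mathbb Q_\delta$ be generated by $(f'',O')$ under $G'$. Its cell probabilities are within a factor $1+O(|\delta|^k)$ of those of $\mathbb P_\delta$. Bounding the Kullback–Leibler divergence by the chi-squared divergence gives $O(\delta^{2k})$.

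For the second assertion, it suffices to show that $\partial_\delta L|_{\delta=0}$ is not identically zero in $(\theta,a,b)$. Choose $r$, $s$ and $j\in s\setminus r$ such that $\kappa_r$ involves $x_s$. Let $f$ be uniform, let $O_s=u=x_se^{\delta y_j}$, and keep the other odds constant. Define $\bar u$ by the weighted average in (6).

By (2), $O'_v=\Phi_v|_{x_s=u}$ if $j\in v$, and $O'_v=\Phi_v|_{x_s=\bar u}$ otherwise. Lemma 2 gives

$$
W'(O')-W(O)=R(u,\bar u)-W_0-W_1u=\{\gamma(\bar u)-W_1\}(u-\bar u). \tag{7}
$$

The derivative at $\delta=0$ is $\{\gamma(x_s)-W_1\}x_s(y_j-EY_j)$. By the last assertion of Lemma 2, it is not identically zero.

This construction also justifies the remark at the start of Section 4.3. It applies to any $G\ne G'$, and both $L$ and every $O'_v$ are functions of $y_j$ alone. When $Y_j$ is binary, (3) holds exactly, while (7) gives $f'\neq f$ for suitable $x$ and small $\delta\neq 0$.

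(b) Label the patterns $111,110,101,100$ by $0,1,2,3$. Let $P$ and $P'$ be the two parent sets of pattern $3$, and let $b_{ij}$ be the slope of pattern $i$ on $y_j$.

The three-way contrast of $\log f'$ is a smooth function of the observed-data law and vanishes on $\mathcal M(G')$. At $\mathbb P_\delta$ it equals

$$
\delta^3\,\partial_{z_1}\partial_{z_2}\partial_{z_3}\Psi(0,z)\big|_{z=0}+O(\delta^4).
$$

We show that the coefficient of $\delta^3$ is not identically zero. Take $f$ uniform, and put $c_i=C_i/W$ and $c_P=\sum_{i\in P}c_i$. No path contains both patterns $1$ and $2$. The mixed derivative of $\log W$ in $(z_2,z_3)$ is therefore $-b_{12}b_{23}\,\omega_P$, where

$$
\omega_P=\prod_{i=1}^2c_i\left\{1+\frac{c_3\,\mathbb I(i\in P)}{c_P}\right\}.
$$

The same formula with $P'$ holds for $W'$ at $\Phi(x)$, because the path sums there equal the $C_i$.

By (2) and independence, $b'_3(0)$ is the derivative of $\log\Phi_3$, as a function of $\log x$, in the direction $(b_{11},b_{21},b_{31})$. The coefficient of $\delta^3$ is thus $-b_{12}b_{23}$ times the derivative of $\omega_{P'}-\omega_P$ in this direction.

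Let $\nu_P=|P\cap\{1,2\}|$. As $c_3\to0$,

$$
\omega_{P'}-\omega_P=c_1c_2c_3\left(\frac{\nu_{P'}}{c_{P'}}-\frac{\nu_P}{c_P}\right)+O(c_3^2).
$$

The seven functions $\nu_P/c_P$ are distinct on $c_0+c_1+c_2=1$. So $\omega_{P'}-\omega_P$ tends to zero without vanishing identically, and it is nonconstant.

By analyticity, the coefficient of $\delta^3$ is nonzero for almost every $(\theta,a,b)$. The contrast is Lipschitz near $\mathbb P_0$, so $\mathbb P_\delta$ is at distance at least a positive multiple of $|\delta|^3$ from $\mathcal M(G')$. Pinsker's inequality gives the lower bound, and part (a) gives the upper bound. ∎
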